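\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Rext}{R_{\rm ext}}
\newcommand{\Rloo}{\widehat R_{\rm LOO}}
\newcommand{\Step}[2]{\par\smallskip\noindent\textbf{Step #1: #2.}\ }

\title{The number of refits needed to validate a prediction model with many predictors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Internal validation estimates how a fitted model will perform on new patients by refitting it to reweighted versions of the training sample. When the number of predictors is proportional to the sample size $n$, bootstrap correction and ten-fold cross-validation can be inconsistent, while leave-one-out cross-validation takes $n$ refits. We determine how many refits are needed for root-$n$ accuracy when the fitting procedure is a black box. For procedures that respond smoothly to the deletion of patients, order $\log\log n$ is necessary and sufficient. It is attained by a multilevel form of cross-validation whose holdout sizes shrink with Fibonacci exponents. This estimator is exactly unbiased for the leave-one-out estimate, yields confidence intervals for the realized error, and has mean squared error $O(n^{-19/20})$ with ten refits. For procedures that are only stable, we find the minimax error for every number of refits, and the threshold is $(\log n)^2$. Our lower bounds also show that no formula based on bootstrap refits is uniformly consistent, and that any scheme with a single holdout size needs at least order $\sqrt n$ refits. The smooth class contains ridge logistic regression with arbitrary sub-Gaussian predictors and any response model, as well as the unpenalized Gaussian logistic fit. The stable class contains logistic regression with any strongly convex penalty and bounded second moments, in any dimension.
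\end{abstract}

\noindent\textbf{Keywords.}\ Algorithmic stability; Bootstrap; Cross-validation; Logistic regression; Minimax rate; Prediction error.

\section{Introduction}\label{sec:intro}

A clinical prediction model is usually fitted to all available patients, and the same patients must then be used to estimate how well it predicts for new ones. The quantity of interest is the realized error, the expected loss of this particular fit on an independent patient. The standard tools are Harrell's bootstrap correction \citep{harrell1996}, the .632 estimators \citep{efron1983,efron1997}, and $K$-fold cross-validation. Much of their appeal is that they treat the fitting procedure as a black box. The analyst reruns it a moderate number of times and needs no theory specific to the model.

These tools break down when the number $p$ of predictors is proportional to the sample size $n$. For Gaussian logistic regression, \citet{park2026} proved that the bootstrap estimators can keep a nonzero bias however many resamples are drawn, and that $K$-fold cross-validation with fixed $K$ estimates the error at the wrong dimension ratio. Their remedy uses no refits. It relies on the logistic likelihood and on the predictor distribution, and they exhibit a scale mixture for which it is biased. At the other extreme, leave-one-out cross-validation has mean squared error $O(1/n)$ for a wide range of penalized fits \citep{rad2020error,zou2024}, at the price of $n$ refits. It is natural to ask whether a black-box method can have this accuracy with no more refits than the bootstrap.

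We show that it can, and we determine the order of the number of refits required. Table~\ref{tab:summary} gives the answer for two classes of fitting procedures. In the stable class, deleting $k$ patients changes the loss on a new patient by order $(k/n)^{1/2}$, which is the usual magnitude when $p\asymp n$. In the smooth class, the effects of deleting two groups of patients are also nearly additive.

\begin{table}[ht]
\centering
\caption{Refits needed for mean squared error $O(1/n)$ uniformly over each class.}\label{tab:summary}
\smallskip
\begin{tabular}{@{}lcc@{}}
\toprule
Validation design & Smooth class $\mathcal S_1$ & Stable class $\mathcal S_0$\\
\midrule
Bootstrap resamples, any formula & not consistent & not consistent\\
One holdout size, such as $K$-fold & $\gtrsim n^{1/2}$ & $\gtrsim n$\\
Best possible & $\asymp\log\log n$ & $\asymp(\log n)^2$\\
\bottomrule
\end{tabular}
\end{table}

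Earlier ways of avoiding $n$ refits use the inner structure of the procedure. Approximate leave-one-out formulas use the Hessian of the training criterion \citep{rad2020,auddy2023,bellec2025}, the randomized method of \citet{nobel2024} uses Jacobian--vector products, and \citet{joulani2015} share computation across the folds of an incremental learner. The corrected $K$-fold estimator of \citet{burman1989} is a black-box method, but it was derived for fixed dimension. Recent work describes the bias and variance of ordinary cross-validation in proportional dimensions \citep{stab2026,var2027} and its worst-case limits \citep{nachum2026}. \citet{luo2024} study what black-box tests can learn without stability assumptions. To our knowledge, the trade-off between accuracy and the number of refits has not been determined.

Our results are of three kinds. First, we prove lower bounds for all validation procedures, including those that choose each set of weights after seeing the earlier refits (Theorem~\ref{thm:lower}). \citet{park2026} analyze three bootstrap formulas for one model. We show that over either class every formula based on bootstrap refits fails, and that a bounded number of distinct holdout sizes forces polynomially many refits.

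Second, we construct estimators that attain the bounds. For smooth procedures, Algorithm~1 reaches root-$n$ accuracy with about $4.2\log\log n$ refits (Theorem~\ref{thm:upper} and Corollary~\ref{cor:threshold}). Averaging a slowly growing number of its runs reproduces the leave-one-out estimate to within $o_P(n^{-1/2})$. For stable procedures we obtain the minimax rate for every budget (Theorem~\ref{thm:stable}). The telescoping sum behind both estimators comes from multilevel Monte Carlo \citep{heinrich1998,giles2008}, where a squared logarithm is familiar in the borderline case and lower bounds are due to \citet{creutzig2009}. Mixed differences are used in multi-index Monte Carlo \citep{hajiali2016}, and doubly exponential grids in batched bandit problems \citep{perchet2016}. What is particular to validation is that a refit omitting $k$ patients can be tested on those $k$ patients only. Our main device is to measure the effect of a small deletion inside a larger one, where many more test patients are available.

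Third, we verify the conditions for logistic regression with general predictors and without a correctly specified model (Theorem~\ref{thm:logistic}). This includes nonsmooth penalties such as the elastic net. In the model of \citet{park2026}, we also estimate the realized area under the receiver operating characteristic curve (AUC) at the root-$n$ rate (Theorem~\ref{thm:auc}); their result for this measure is consistency.

Section~\ref{sec:model} defines the problem and Section~\ref{sec:limits} states the lower bounds. Section~\ref{sec:method} presents the estimators, Section~\ref{sec:logistic} treats logistic regression, and Section~\ref{sec:discussion} discusses what remains open. All proofs are given in the appendices.

\section{Model}\label{sec:model}

\subsection{Fitting procedures and target performance}

The training sample $\mathcal D$ consists of independent pairs $Z_i=(X_i,Y_i)$, $1\le i\le n$, with common distribution $P$ and $Y_i\in\{0,1\}$. A \emph{fitting procedure} takes the sample and a vector of nonnegative weights and returns a score function, which does not depend on patients of weight zero. For $A\subset\{1,\ldots,n\}$, let $\widehat\eta_A$ be the fit with weight zero on $A$ and weight one elsewhere. The original fit is $\widehat\eta_\emptyset$.

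Let $s(v)=(1+e^{-v})^{-1}$, and let $\psi(y,v)$ be either the Brier loss $\{s(v)-y\}^2$ or the log loss $\ell_y(v)=\log(1+e^v)-yv$. For $z=(x,y)$, we write
\[
 L_A(z)=\psi\{y,\widehat\eta_A(x)\},\qquad R_A=PL_A,\qquad \Rext=R_\emptyset,\qquad
 \Rloo=\frac1n\sum_{i=1}^nL_{\{i\}}(Z_i).
\]
Here $Pg=\int g\,dP$, so that $\Rext$ is the realized error of the original fit. For a set $T$ of patients, $P_Tg=|T|^{-1}\sum_{i\in T}g(Z_i)$. For a random function $g$ we put $\|g\|_2=(\E Pg^2)^{1/2}$, and for a random variable $\|\cdot\|_q$ is the $L^q$ norm. Without a subscript, $\|\cdot\|$ is the Euclidean or operator norm. Positive constants $c,C$ may change from line to line.

\subsection{Validation procedures}

A \emph{validation procedure with $B$ refits} starts from $\mathcal D$ and the $n$ scores of the original fit. At each of at most $B$ steps it chooses a weight vector, replaces the responses if it wishes, and receives the scores of the resulting fit for all $n$ patients. Each choice may be randomized and may depend on everything seen so far. Finally it reports an estimate $\widehat R$, which can be any measurable function of this information. The \emph{holdout size} of a refit is its number of zero weights.

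The definition covers every method named in the first paragraph of Section~\ref{sec:intro}, as well as the weighted and parametric bootstraps and extrapolation of a learning curve. The score adjustment in Algorithm~1 of \citet{park2026} has $B=0$.

\subsection{Stable and smooth fitting procedures}

Fix $\Gamma\ge1$ and $0<\epsilon_0\le1/4$, and assume $\epsilon_0n\ge2$. Let $A,D,D'$ range over disjoint sets containing at most $\epsilon_0n$ patients in total. A population and a fitting procedure together belong to the \emph{stable class} $\mathcal S_0$ if
\begin{equation}\label{eq:first}
 \|L_A\|_2\le\Gamma,\qquad \|L_A-L_{A\cup D}\|_2\le\Gamma(|D|/n)^{1/2}.
\end{equation}
For $0<\alpha\le1$, they belong to $\mathcal S_\alpha$ if in addition
\begin{equation}\label{eq:second}
 \|L_A-L_{A\cup D}-L_{A\cup D'}+L_{A\cup D\cup D'}\|_2\le\Gamma(|D|/n)^{1/2}(|D'|/n)^{\alpha/2}
 \qquad(|D|\le|D'|).
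\end{equation}
We call $\mathcal S_1$ the \emph{smooth class}. Condition~\eqref{eq:first} is a group version of mean-square stability \citep{bousquet2002,kale2011}. It lets one patient change the loss by order $n^{-1/2}$, whereas the central limit theorem of \citet{bayle2020} asks for $o(n^{-1/2})$ when the loss has nondegenerate variance. Conditions on second differences appear in \citet{austern2020}. Our object of study is
\[
 \mathcal M_\alpha(n,B)=\inf_{\widehat R}\ \sup_{\mathcal S_\alpha}\ \E(\widehat R-\Rext)^2,
\]
where the infimum is over validation procedures with $B\ge1$ refits.

\section{Limits of validation by refitting}\label{sec:limits}

A refit that omits many patients is easy to test but unlike the original fit. A refit that omits few patients is close to the original fit but hard to test. The next theorem shows that this conflict cannot be resolved with a small number of holdout sizes.

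\begin{theorem}\label{thm:lower}
Let $0\le\alpha\le1$. There is an absolute constant $c>0$ with the following properties.

(a) Let $0<\delta\le1$. Suppose that a validation procedure draws its weights without reference to the data or the fits, and that with probability at least $0.95$ all its holdout sizes are either zero or at least $\delta n$. Then, whatever its number of refits,
\[
 \sup_{\mathcal S_\alpha}\E(\widehat R-\Rext)^2\ge c\,\delta^{1+\alpha}.
\]

(b) Suppose that a validation procedure, possibly adaptive, always uses at most $B$ refits and at most $m$ distinct positive holdout sizes. Then
\begin{equation}\label{eq:lower}
 \sup_{\mathcal S_\alpha}\E(\widehat R-\Rext)^2\ge c\,(nB)^{-1+1/g_m},\qquad g_m=\sum_{l=0}^m(1+\alpha)^l.
\end{equation}
\end{theorem}

A multinomial resample omits at least $n/4$ patients except with exponentially small probability. By part~(a), no estimator built from $e^{o(n)}$ bootstrap refits is uniformly consistent on $\mathcal S_\alpha$. The same is true for independent weights from any fixed distribution.

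For $m=1$, the bound \eqref{eq:lower} is $c(nB)^{-2/3}$ on $\mathcal S_1$ and $c(nB)^{-1/2}$ on $\mathcal S_0$. This gives the second row of Table~\ref{tab:summary}, which applies to cross-validation with equal folds, repeated or not, with any bias correction computed from its refits. For each fixed $m$, root-$n$ accuracy requires $B\gtrsim n^{1/(g_m-1)}$. Extrapolation from a fixed number of training sizes therefore still needs polynomially many refits.

\section{Estimation of realized error from few refits}\label{sec:method}

\subsection{Multilevel cross-validation}

Take nested holdout sets $A_0\supset A_1\supset\cdots\supset A_J$ of sizes $k_0\ge\cdots\ge k_J$, and let $D_j=A_{j-1}\setminus A_j$. Both $\widehat\eta_{A_j}$ and $\widehat\eta_{A_{j-1}}$ can be tested on $A_j$. Hence
\begin{equation}\label{eq:plain}
 P_{A_0}L_{A_0}+\sum_{j=1}^JP_{A_j}(L_{A_j}-L_{A_{j-1}})
\end{equation}
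estimates $R_{A_J}$, which is within order $n^{-1/2}$ of $\Rext$ when $k_J=1$. Under \eqref{eq:first}, the $j$th term has sampling variance of order at most $k_{j-1}/(nk_j)$. Keeping this near $1/n$ allows the sizes to shrink only geometrically.

Condition~\eqref{eq:second} allows much larger steps. It says that the effect of deleting $D_j$ is nearly the same whether or not $D_{j-1}$ has been deleted too. With $E_j=A_j\cup D_{j-1}$, the function $L_{E_j}-L_{A_{j-2}}$ is thus close to $L_{A_j}-L_{A_{j-1}}$. Its mean can be estimated on the much larger set $E_j$, so it serves as a control variate. For $\alpha=1$, the variance left on $A_j$ is of order $k_{j-1}k_{j-2}/(n^2k_j)$. Each holdout fraction may then be as small as the product of the previous two, and the logarithms of these fractions follow a Fibonacci recursion.

For $0<\alpha\le1$, we define
\[
 f_{-1}=0,\qquad f_0=1,\qquad f_j=1+f_{j-1}+\alpha f_{j-2},\qquad \varphi_\alpha=\tfrac12\big(1+\sqrt{1+4\alpha}\big).
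\]
By induction, $f_j\ge\max(j+1,\varphi_\alpha^j)$ for $j\ge0$. For $\alpha=1$, the values $f_0,f_1,\ldots$ are $1,2,4,7,12,20,33,\ldots$, and $\varphi_1$ is the golden ratio.

\medskip
\noindent\begin{minipage}{\linewidth}
\hrule height 0.8pt\vspace{3pt}
\noindent\textbf{Algorithm 1:} Multilevel cross-validation with $2J$ refits\par
\vspace{2pt}\hrule height 0.4pt\vspace{4pt}
\noindent\textbf{Step 1 (Holdout sets):} Given $J\ge1$ and $0<\epsilon\le\epsilon_0$, let $u=\min(1/2,n^{-1/f_J})$ and $k_j=\lceil\epsilon n2^{-j}u^{f_j}\rceil$, so that $k_J=1$. Put the patients in uniformly random order and let $A_j$ be the first $k_j$ of them. For $j\ge2$, let $E_j=A_j\cup(A_{j-2}\setminus A_{j-1})$.\\[3pt]
\textbf{Step 2 (Refits and point estimate):} Refit with each of $A_0,\ldots,A_J,E_2,\ldots,E_J$ omitted, and report
\[
 \widehat R=P_{A_0}L_{A_0}+\sum_{j=1}^JP_{A_j}(L_{A_j}-L_{A_{j-1}})+\sum_{j=2}^J(P_{E_j}-P_{A_j})(L_{E_j}-L_{A_{j-2}}).
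\]
\vspace{2pt}\hrule height 0.8pt
\end{minipage}\par\medskip

\subsection{Accuracy and inference for smooth procedures}

\begin{theorem}\label{thm:upper}
Let $0<\alpha\le1$, let $\widehat R$ be given by Algorithm~1, and let $\overline R_M$ be the average of $M$ runs with independent orderings.

(a) For every fitting procedure, $\E(\widehat R\mid\mathcal D)=\Rloo$.

(b) On $\mathcal S_\alpha$,
\begin{equation}\label{eq:expansion}
 \big\|\widehat R-\Rext-(P_{A_0}-P)L_{A_0}\big\|_2\le\frac{11\Gamma}{\alpha\sqrt{nu}}.
\end{equation}
Consequently, with $C_\epsilon=2\Gamma^2(\epsilon^{-1/2}+11/\alpha)^2$,
\[
 \E(\widehat R-\Rext)^2\le C_\epsilon n^{-1+1/f_J},\qquad
 \E(\overline R_M-\Rloo)^2\le C_\epsilon n^{-1+1/f_J}/M.
\]
\end{theorem}

On the smooth class, ten refits give mean squared error $O(n^{-19/20})$. The factor $n^{1/f_J}$ is at most $2$ as soon as $f_J\ge\log_2n$, which with ten refits holds for all $n\le2^{20}$. If $f_J\ge\log_2n$, $\epsilon$ is fixed, and $M\to\infty$ arbitrarily slowly, then $\overline R_M-\Rloo=o_P(n^{-1/2})$. Any limit theorem for leave-one-out cross-validation at the scale $n^{-1/2}$ then holds for $\overline R_M$ with the same limit. Together with Theorem~\ref{thm:lower}, we obtain the main result.

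\begin{corollary}\label{cor:threshold}
Fix $0<\alpha\le1$ and a constant $C\ge2C_{\epsilon_0}$. Let $B^*$ be the smallest $B$ with $\mathcal M_\alpha(n,B)\le C/n$. As $n\to\infty$,
\[
 \frac{1-o(1)}{\log(1+\alpha)}\,\log\log n\ \le\ B^*\ \le\ \frac{2+o(1)}{\log\varphi_\alpha}\,\log\log n .
\]
\end{corollary}

For $\alpha=1$, the two constants are about $1.44$ and $4.16$. Because the bound \eqref{eq:expansion} does not involve $\epsilon$, it also gives confidence intervals.

\begin{corollary}\label{cor:interval}
Consider a sequence of members of $\mathcal S_\alpha$ with fixed $\alpha>0$, and run Algorithm~1 with $\epsilon\to0$ and $k_0\to\infty$. Suppose that $PL_{A_0}^4$ and $1/P(L_{A_0}-R_{A_0})^2$ are $O_P(1)$. Let $\widehat\sigma^2$ be the sample variance of $L_{A_0}(Z_i)$, $i\in A_0$. Then
\[
 \sqrt{k_0}\,(\widehat R-\Rext)/\widehat\sigma\Rightarrow N(0,1).
\]
\end{corollary}

Thus the model fitted to all $n$ patients can be validated as if an external sample of size $k_0$ were available. With $O(\log\log n)$ refits, any $k_0=o(n)$ is possible. Plain data splitting is limited to $k_0=o(n^{2/3})$ whenever omitting $k_0$ patients raises the error by order $k_0/n$.

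\subsection{Procedures that are only stable}

Every positive $\alpha$ leads to the order $\log\log n$. At $\alpha=0$ the answer is different, and we can find the minimax error for all budgets.

\begin{theorem}\label{thm:stable}
For all sufficiently large $n$ and all $B\ge1$,
\[
 \mathcal M_0(n,B)\asymp
 \begin{cases}
 B\,n^{-B/(B+1)}, & B+1\le\log_2n,\\[2pt]
 n^{-1}\{1+(\log n)^2/B\}, & B+1>\log_2n,
 \end{cases}
\]
with constants depending only on $\Gamma$ and $\epsilon_0$. In particular, root-$n$ accuracy is attainable if and only if $B\gtrsim(\log n)^2$.
\end{theorem}

The upper bound is attained by \eqref{eq:plain} with geometric sizes. In the first case we use one run with ratio $n^{1/(B+1)}$. In the second we use ratio $2$ and average over as many random orderings as the budget allows. The proof shows that this average differs from $\Rloo$ by $o_P(n^{-1/2})$ when $B/(\log n)^2\to\infty$.

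\begin{remark}[Other losses]
The upper bounds use only \eqref{eq:first} and \eqref{eq:second}. They hold for any type of response and any real-valued loss satisfying these conditions.
\end{remark}

\section{Logistic models with many predictors}\label{sec:logistic}

\subsection{Brier and log losses}

Let $x_i=(1,X_i^\top)^\top\in\R^{p+1}$, and let $x$ be the same vector for a new patient. The fitted score is $x^\top\widehat\beta_A$, where $\widehat\beta_A$ minimizes
\[
 Q_A(\beta)=\frac1n\sum_{i\notin A}\ell_{Y_i}(x_i^\top\beta)+\Omega(\beta).
\]
The divisor $n$ and the penalty $\Omega$ are the same in all refits. If there is no unique minimizer, we set $\widehat\beta_A=0$. So that nearly separated samples do not make moments infinite, scores are clipped to $[-n,n]$ before $\psi$ is applied. We consider three settings, with fixed positive constants $\rho,\tau,\bar\kappa,\pi_0$.

\begin{enumerate}
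\item[(a)] \emph{General penalty.} The function $\Omega:\R^{p+1}\to[0,\infty]$ is lower semicontinuous and $\rho$-strongly convex with $\Omega(0)=0$, and $\|\E xx^\top\|\le\tau^2$. The dimension $p$ is unrestricted.
\item[(b)] \emph{Ridge penalty with a free intercept.} Here $\Omega(\beta)=\beta^\top\operatorname{diag}(0,\Lambda)\beta/2$ with $\Lambda\succeq\rho I_p$. We assume $p\le\bar\kappa n$, $\pi_0\le\Prob(Y=1)\le1-\pi_0$, and $\sup_{\|v\|=1}\E\exp\{(v^\top x)^2/\tau^2\}\le2$.
\item[(c)] \emph{No penalty.} Here $\Omega=0$, $X\sim N_p(0,\Sigma)$ with $\Sigma\succ0$, and $\Prob(Y=1\mid X)=s(\theta+X^\top\beta_*)$. With $\gamma^2=\beta_*^\top\Sigma\beta_*$ and $\kappa=p/n$, the point $(\kappa,\theta,\gamma)$ lies in a fixed compact subset of the open set $\{\gamma>0,\ 0<\kappa<h(\theta,\gamma)\}$, where $h$ is the existence threshold of \citet{candes2020}.
\end{enumerate}

Settings (a) and (b) assume no model for the response and no independence between predictors. Setting (c) is that of Theorem~4 in \citet{park2026}.

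\begin{theorem}\label{thm:logistic}
There are $\Gamma$, $\epsilon_0$ and $n_0$, depending only on the constants or the compact set in the relevant setting, such that for $n\ge n_0$ the logistic fit belongs to $\mathcal S_0$ in setting (a) and to $\mathcal S_1$ in settings (b) and (c).
\end{theorem}

The realized Brier and log losses can therefore be estimated at the root-$n$ rate from $O\{(\log n)^2\}$ refits in setting (a), and from $O(\log\log n)$ refits in settings (b) and (c). The proof for (a) applies equally to the hinge loss, and so to support vector machines.

\subsection{Discrimination}

The AUC is based on pairs of patients and on a discontinuous function of their scores. To estimate it, let $L_A(z,z')$ equal zero when $y=y'$. When $y\ne y'$, let it equal $1$, $1/2$ or $0$ according as the case has a lower, equal or higher score under $\widehat\beta_A$ than the non-case. We make two changes to Algorithm~1. The operator $P_T$ now averages over pairs of distinct patients in $T$, and every $k_j$ is replaced by $\max(k_j,\lceil\sqrt n\rceil)$. With $\bar Y$ the sample prevalence, we report $\widehat{\rm AUC}=1-\widehat R/\{2\bar Y(1-\bar Y)\}$.

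\begin{theorem}\label{thm:auc}
In setting (c), take $\alpha=1$, a sufficiently small fixed $\epsilon$, and $J$ with $f_J\ge\log_2n$. Then $\widehat{\rm AUC}$ differs from the realized AUC of the original fit by $O_P(n^{-1/2})$.
\end{theorem}

This holds throughout the interior of the existence region, including the part in which bootstrap refits do not exist.

\section{Discussion}\label{sec:discussion}

The failure of the bootstrap with many predictors does not force us to give up black-box validation. What matters is how the holdout sizes are spread over scales. The bootstrap and $K$-fold cross-validation spend all their refits at one scale, and about $\log\log n$ scales are needed. With two refits at each scale, the root-$n$ rate is recovered without any knowledge of the training criterion or the predictor distribution.

The results have limits. The lower bounds are worst-case statements over $\mathcal S_\alpha$, and the procedures constructed to prove them are not logistic fits. They do not restrict methods such as approximate leave-one-out, which use the criterion itself. The constants in Algorithm~1 were chosen for a short proof, and we have made no numerical study, so we do not claim an advantage at any given sample size. The intervals in Corollary~\ref{cor:interval} are wider than $n^{-1/2}$ by a factor that must diverge, although arbitrarily slowly. The leading constant in Corollary~\ref{cor:threshold} is open, as is the question of whether the elastic net belongs to $\mathcal S_\alpha$ for some $\alpha>0$. Stepwise selection need not satisfy \eqref{eq:first} and is not covered.

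\clearpage
\appendix
\renewcommand{\thesection}{S\arabic{section}}
\setcounter{equation}{0}\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\theHequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}
\section*{Appendices}

The lower bounds are proved in Section~\ref{S:lower}, the upper bounds and corollaries in Section~\ref{S:upper}, and the results for logistic regression in Section~\ref{S:logistic}. We often use the following inequality. If $|\phi'|\le1$ and $|\phi''|\le1$, then
\begin{equation}\label{S:mixed}
 |\phi(v_{11})-\phi(v_{10})-\phi(v_{01})+\phi(v_{00})|\le|v_{11}-v_{10}-v_{01}+v_{00}|+|v_{10}-v_{00}|\,|v_{01}-v_{00}|.
\end{equation}
To see this, replace $v_{11}$ by $v_{10}+v_{01}-v_{00}$ and write the resulting difference as a double integral of $\phi''$. The inequality applies to $s$ and to both losses.

\section{Lower bounds}\label{S:lower}

\subsection{Reduction to Gaussian location problems}

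Let $\sigma_j^2=2^{-(1+\alpha)j}$ for $j\ge0$. For $0<\Delta\le1$, let $J_\Delta$ be the largest $j$ with $\sigma_j\ge\Delta$. For a run of a validation procedure, let $t_j$ be the number of patients omitted by at least one refit of holdout size less than $n2^{-j}$. We use the convention $1/0=\infty$.

\begin{lemma}\label{S:reduction}
Let $0<c_1\le1$. Suppose that for every population and fitting procedure,
\begin{equation}\label{S:design}
 \sum_{j=0}^{J_\Delta}\sigma_j^2/t_j\ge c_1\Delta^2
\end{equation}
with probability at least $0.95$. Then $\sup_{\mathcal S_\alpha}\E(\widehat R-\Rext)^2\ge c\,c_1\Delta^2$ for an absolute constant $c>0$.
\end{lemma}

\begin{proof}
Throughout, $j$ ranges over $0,\ldots,J_\Delta$, and $o(1)$ refers to $N\to\infty$ with $n$ and $\Delta$ fixed.

\Step{1}{A family of fitting procedures}
Let $X$ be uniform on $\{1,\ldots,N\}$ and let $Y=y_X$, where $y_x$ is the parity of $x$. Let $\chi(t)=(1-t)_+^2$ for $t\ge0$. For real arrays $\theta=(\theta_j)$ and $\xi=(\xi_{xj})$, define
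\[
 G_x(t)=\sum_j(\theta_j+\sigma_j\xi_{xj})\chi(2^jt).
\]
Given a weighted sample, the procedure finds the set $S$ of predictor values with positive weight. It returns the score $2y_x-1$ for $x\in S$, and the score $(2y_x-1)c_0G_x(1-|S|/n)$ for $x\notin S$. Here $c_0$ is a small absolute constant. If $X_1,\ldots,X_n,x$ are distinct, then
\[
 L_A(x,y_x)=\psi\{1,c_0G_x(|A|/n)\}.
\]
We take independent priors $\theta_j\sim N(0,\Delta^2)$ and $\xi_{xj}\sim N(0,1)$.

\Step{2}{Membership in the class}
Let $\mathcal E$ be the event that, for all $j$,
\[
 |\theta_j|\le10\sigma_j,\qquad N^{-1}\sum_x\xi_{xj}^4\le16,\qquad \max_x|\xi_{xj}|\le\log N.
\]
Since $\sum_j\Delta^2/\sigma_j^2\le2$, Chebyshev's inequality gives $\Prob(\mathcal E)\ge0.98-o(1)$. On $\mathcal E$, the $L^4$ norm of $\theta_j+\sigma_j\xi_{Xj}$ with respect to $X$ is at most $12\sigma_j$.

A difference of $\chi(2^j\cdot)$ with step $a$ is at most $2\min(1,2^ja)$ in absolute value. A mixed difference with steps $a\le a'$ is at most $4\min(1,2^ja)\min(1,2^ja')$. Moreover,
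\[
 \sum_j2^{-j/2}\min(1,2^ja)\le C\sqrt a,\qquad \sigma_j\le2^{-j/2},\qquad \sigma_j\min(1,2^ja')\le2^{-j/2}(a')^{\alpha/2}.
\]
By the triangle inequality, the first and mixed differences of $G_X$ have $L^4$ norms at most $C\sqrt a$ and $C\sqrt a\,(a')^{\alpha/2}$, and $G_X$ itself has $L^4$ norm at most $C$. Ties among the $n+1$ predictor values contribute $O\{(\log N)^2/N\}$ to the squared norms in \eqref{eq:first} and \eqref{eq:second}. Hence, by \eqref{S:mixed} and $\psi(1,0)<1$, both conditions hold with $\Gamma=1$ on $\mathcal E$ when $c_0$ is small and $N$ is large.

\Step{3}{The posterior distribution}
Condition on distinct $X_1,\ldots,X_n$ and on the randomization of the validation procedure. After a refit of holdout size $k$, reveal
\[
 V_{ij}=\theta_j+\sigma_j\xi_{X_ij}
\]
for every omitted patient $i$ and every $j$ with $k<n2^{-j}$. These values determine the returned scores, since $\chi(2^jk/n)=0$ for the other $j$. The indices revealed at each step are functions of the values revealed before. The likelihood is therefore the product of the $N(\theta_j,\sigma_j^2)$ densities of the revealed values, of which there are $t_j$ at level $j$. So $\vartheta=\sum_j\theta_j$ has a normal posterior with variance
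\[
 v=\sum_j\big(\Delta^{-2}+t_j/\sigma_j^2\big)^{-1}\ge\frac12\min\Big(\Delta^2,\sum_j\sigma_j^2/t_j\Big).
\]
Any estimator $\widehat\vartheta$ has $|\widehat\vartheta-\vartheta|\ge\sqrt v/2$ with probability at least $\Prob\{|N(0,1)|\ge1/2\}>0.61$. By \eqref{S:design},
\begin{equation}\label{S:miss}
 \Prob\big\{\mathcal E,\ (\widehat\vartheta-\vartheta)^2\ge c_1\Delta^2/8\big\}\ge0.54-o(1).
\end{equation}

\Step{4}{The realized error}
Let $\bar\sigma^2=\sum_j\sigma_j^2\in[1,2]$, and let $\Psi(t)=\E\psi\{1,c_0(t+\bar\sigma\xi_0)\}$ for standard normal $\xi_0$. The law of large numbers gives $\Rext=\Psi(\vartheta)+o_P(1)$. On $\mathcal E$ we have $|\vartheta|\le35$, and $\Psi'\le-c$ on $[-35,35]$. Choose $\widehat\vartheta\in[-35,35]$ to minimize $|\Psi(\widehat\vartheta)-\widehat R|$. On $\mathcal E$,
\[
 c|\widehat\vartheta-\vartheta|\le|\Psi(\widehat\vartheta)-\Psi(\vartheta)|\le|\widehat R-\Psi(\vartheta)|.
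\]
By \eqref{S:miss}, for large $N$ there is a fixed $(\theta,\xi)\in\mathcal E$ for which $(\widehat R-\Rext)^2\ge c\,c_1\Delta^2$ with probability at least $1/2$. By Step~2, this is a member of $\mathcal S_\alpha$.
\end{proof}

\subsection{Gaps between holdout sizes}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For (a), choose $j$ with $\delta/2<2^{-j}\le\delta$, and put $\Delta=\sigma_j$. Then $t_j=0$ with probability at least $0.95$, and Lemma~\ref{S:reduction} applies with $c_1=1$.

For (b), let $r=(nB)^{1/g_m}$ and $\Delta^2=r/(nB)=r^{1-g_m}$. Put $h_0=1$, and let $h_{l+1}$ be the smallest integer power of $2$ that is at least $h_l^{1+\alpha}/r$. Then $h_{l+1}\le h_l$ and $h_{l+1}\le2h_l^{1+\alpha}/r$. By induction, $h_l^{1+\alpha}\ge r^{1-g_l}\ge\Delta^2$ for $l\le m$.

The $m+1$ intervals $[nh_{l+1},nh_l)$, $0\le l\le m$, are disjoint, so one of them contains no holdout size. For this $l$, write $h_l=2^{-j}$, and note that $j\le J_\Delta$. Every holdout size below $nh_l$ is below $nh_{l+1}$, and hence
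\[
 t_j\le Bnh_{l+1}\le2Bn\sigma_j^2/r=2\sigma_j^2/\Delta^2.
\]
Thus \eqref{S:design} always holds with $c_1=1/2$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:stable}]
Now $\sigma_j^2=2^{-j}$ and $2^{-J_\Delta}<2\Delta^2$. Write $W$ for the left side of \eqref{S:design}, and let $r=n^{1/(B+1)}$.

\Step{1}{Large budgets}
Since $t_0\le n$, we have $W\ge1/n$. The choice $\Delta^2=1/n$ gives $\mathcal M_0\ge c/n$ for every $B$.

Next suppose $r<8$, so that $B\ge c\log n$. Take $\Delta^2=(\log n)^2/(nB)$, for which $J_\Delta\ge c\log n$. A refit of holdout size $k\ge1$ contributes at most $k\sum_{2^j<n/k}2^j\le2n$ to $\sum_j2^jt_j$. By the Cauchy--Schwarz inequality,
\[
 W\ge\frac{(J_\Delta+1)^2}{\sum_j2^jt_j}\ge\frac{(J_\Delta+1)^2}{2nB}\ge c\Delta^2.
\]
This settles the case $r<2$. It also settles $2\le r<8$, where $(\log n)^2/B\asymp Br$.

\Step{2}{Small budgets}
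Suppose $r\ge8$, and take $\Delta^2=Br/n=Br^{-B}\le1$. To a refit of holdout size $0<k<n$, assign the smallest $h\in\{2^{-j}:0\le j\le J_\Delta\}$ with $k<nh$. Assign $h=1$ to the other refits, including unused ones, and sort the values as $h_1\le\cdots\le h_B$. Then
\[
 t_j\le n\sum_bh_b\ind\{h_b\le2^{-j}\}.
\]
If $h_1>2^{-J_\Delta}$, then $W=\infty$. Otherwise let $s_b=h_1+\cdots+h_b$ for $b\le B$, and let $s_{B+1}=1$. When $b<B$ and $h_{b+1}>h_b$, the level with $2^{-j}=h_{b+1}/2$ contributes at least $(s_{b+1}/s_b-1)/(2n)$ to $W$. When $h_{b+1}=h_b$, we have $s_{b+1}/s_b\le2$. The level $j=0$ contributes at least $s_{B+1}/(ns_B)$. These levels are distinct, so the inequality between arithmetic and geometric means gives
\[
 W\ge\frac1{2n}\sum_{b=1}^B\Big(\frac{s_{b+1}}{s_b}-2\Big)\ge\frac B{2n}\big(2^{J_\Delta/B}-2\big).
\]
Finally, $2^{J_\Delta}>r^B/(2B)\ge(r/2)^B$. Hence $W\ge Br/(8n)=\Delta^2/8$, and Lemma~\ref{S:reduction} applies.
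\end{proof}

\section{Upper bounds}\label{S:upper}

We use two facts. First, if $g$ is determined by the patients outside $T$, then $(P_T-P)g$ is centered given those patients, and
\begin{equation}\label{S:holdout}
 \|(P_T-P)g\|_2^2\le\|g\|_2^2/|T|.
\end{equation}
Second, let $\mathrm{CV}_k$ be the average of $L_A(Z_i)$ over all pairs $(A,i)$ with $|A|=k$ and $i\in A$. If the nonempty sets $T\subset A$ occupy fixed positions in a uniformly random ordering, then
\begin{equation}\label{S:permutation}
 \E(P_TL_A\mid\mathcal D)=\mathrm{CV}_{|A|}.
\end{equation}
When bounding norms we may fix the ordering, since it is independent of $\mathcal D$.

\subsection{Smooth procedures}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\Step{1}{Conditional mean}
We have $A_j\subset E_j\subset A_{j-2}$. By \eqref{S:permutation}, the last sum in Algorithm~1 has conditional mean zero. The conditional means of the other terms telescope to $\mathrm{CV}_1=\Rloo$, which proves (a).

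\Step{2}{Decomposition of the error}
For $j\ge2$, let $H_j=L_{E_j}-L_{A_{j-2}}$ and $H_j'=L_{A_j}-L_{A_{j-1}}-H_j$. Since $P(H_j+H_j')=R_{A_j}-R_{A_{j-1}}$,
\begin{equation}\label{S:decomposition}
\begin{aligned}
 \widehat R-\Rext={}&(P_{A_0}-P)L_{A_0}+(P_{A_1}-P)(L_{A_1}-L_{A_0})\\
 &+\sum_{j=2}^J\big\{(P_{A_j}-P)H_j'+(P_{E_j}-P)H_j\big\}+(R_{A_J}-R_\emptyset).
\end{aligned}
\end{equation}
Each function here is determined by the patients outside the set on which it is evaluated.

\Step{3}{Sizes of the terms}
Let $\tilde k_j=\epsilon n2^{-j}u^{f_j}$. Then $k_0\le\epsilon_0n$, and
\[
 k_j\ge\tilde k_j,\qquad |D_j|\le k_{j-1}-1\le\tilde k_{j-1},\qquad |E_j|=k_{j-2}-|D_j|\ge\tilde k_{j-2}/2.
\]
By \eqref{eq:first} and \eqref{S:holdout}, the first two terms of \eqref{S:decomposition} have squared norms at most $\Gamma^2/(\epsilon nu)$ and $2\Gamma^2/(nu)$. The last has squared norm at most $\Gamma^2/n$.

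The function $H_j'$ is the mixed difference in \eqref{eq:second} for the sets $A_j,D_j,D_{j-1}$. Using $4\epsilon\le1$ and the recursion for $f_j$, we get
\[
 \|(P_{A_j}-P)H_j'\|_2^2\le\frac{\Gamma^2\tilde k_{j-1}}{n\tilde k_j}\Big(\frac{\tilde k_{j-2}}n\Big)^\alpha
 \le\frac{2\Gamma^22^{-\alpha j}}{n}\,u^{f_{j-1}+\alpha f_{j-2}-f_j}=\frac{2\Gamma^22^{-\alpha j}}{nu}.
\]
Also $u\le1/2$ and $f_{j-1}-f_{j-2}=1+\alpha f_{j-3}\ge1+\alpha(j-2)$, so that
\[
 \|(P_{E_j}-P)H_j\|_2^2\le\frac{2\Gamma^2\tilde k_{j-1}}{n\tilde k_{j-2}}=\frac{\Gamma^2}n\,u^{f_{j-1}-f_{j-2}}\le\frac{2\Gamma^22^{-\alpha j}}n.
\]
The triangle inequality now gives \eqref{eq:expansion}, because
\[
 1+\sqrt2+2\sqrt2\sum_{j\ge2}2^{-\alpha j/2}\le1+\sqrt2+\frac{4\sqrt2}{\alpha\log2}\le\frac{11}\alpha.
\]
The bound on $\E(\widehat R-\Rext)^2$ follows from $1/u\le2n^{1/f_J}$. Since $\Rext$ is a function of $\mathcal D$, part~(a) gives
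\[
 \E(\overline R_M-\Rloo)^2=\E\Var(\widehat R\mid\mathcal D)/M\le\E(\widehat R-\Rext)^2/M.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
Take $\epsilon=\epsilon_0$ and $J=\lceil\log(\log_2n)/\log\varphi_\alpha\rceil$. Then $n^{1/f_J}\le2$, so $B^*\le2J$. Conversely, \eqref{eq:lower} with $m=B=B^*$ gives $n^{1/g_{B^*}}\le CB^*/c$. Therefore
\[
 \frac{(1+\alpha)^{B^*+1}}\alpha\ge g_{B^*}\ge\frac{\log n}{\log(2CJ/c)},
\]
and we take logarithms.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:interval}]
For large $n$ we have $k_0\le2\epsilon nu$. The right side of \eqref{eq:expansion}, multiplied by $\sqrt{k_0}$, is then $O(\sqrt\epsilon)$. Given the patients outside $A_0$, the losses $L_{A_0}(Z_i)$, $i\in A_0$, are independent and identically distributed. The Berry--Esseen theorem gives the normal limit of their standardized mean, and Chebyshev's inequality gives $\widehat\sigma^2/P(L_{A_0}-R_{A_0})^2\to1$ in probability.
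\end{proof}

\subsection{Stable procedures}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:stable}]
\Step{1}{One run}
For $r\ge2$, let $\tilde k_j=\epsilon_0nr^{-j-1}$ and $k_j=\lceil\tilde k_j\rceil$. Let $\widehat R$ be the estimator \eqref{eq:plain}, which uses $J+1$ refits. Then $\widehat R-R_{A_J}=\sum_{j=0}^JU_j$, where
\[
 U_0=(P_{A_0}-P)L_{A_0},\qquad U_j=(P_{A_j}-P)(L_{A_j}-L_{A_{j-1}}).
\]
By \eqref{S:holdout}, $\|U_j\|_2^2\le\Gamma^2r/(\epsilon_0n)$ for all $j$.

Let $i<j$. The summands of $U_i$ indexed by $A_i\setminus A_j$ are determined by the patients outside $A_j$, so they are orthogonal to $U_j$. The rest of $U_i$ has norm $(k_j/k_i)^{1/2}\|U_i\|_2$. Either $D_j$ is empty and $U_j=0$, or $k_j\le\tilde k_{j-1}$ and $k_j/k_i\le2^{i+1-j}$. The correlations thus decay geometrically, and
\begin{equation}\label{S:onerun}
 \E(\widehat R-\Rext)^2\le C\{(J+1)r+k_J\}/n.
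\end{equation}
If $B+1\le\log_2n$, take $J+1=B$ and $r=n^{1/(B+1)}$. Then $k_J\le r$, and we obtain the first case.

\Step{2}{Leave-one-out error}
We use a classical covariance argument \citep{rogers1978}. Let $e_i=L_{\{i\}}(Z_i)-R_{\{i\}}$ and $e_{ij}=L_{\{i,j\}}(Z_i)-R_{\{i,j\}}$ for $i\ne j$. Both have mean zero when $Z_i$ is integrated out, and $e_{ij}$ does not depend on $Z_j$. Hence
\[
 \E e_ie_j=\E(e_i-e_{ij})(e_j-e_{ji})\le\Gamma^2/n.
\]
With $\E e_i^2\le\Gamma^2$ and $\|R_{\{i\}}-R_\emptyset\|_2\le\Gamma/\sqrt n$, this gives $\E(\Rloo-\Rext)^2\le6\Gamma^2/n$.

\Step{3}{Several runs}
If $B+1>\log_2n$, take $r=2$ and $J+1=\lfloor\log_2n\rfloor-1\le B$. Then $k_J=1$, so $\E(\widehat R\mid\mathcal D)=\Rloo$ by \eqref{S:permutation}. Average $M=\lfloor B/(J+1)\rfloor$ runs with independent orderings. By \eqref{S:onerun},
\[
 \E(\overline R_M-\Rloo)^2\le\frac{C\log n}{nM}\le\frac{C(\log n)^2}{nB}.
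\]
Combining this with Step~2 gives the second case.
\end{proof}

\section{Stability of logistic fits}\label{S:logistic}

\subsection{General penalties}

\begin{proof}[Proof of Theorem~\ref{thm:logistic} in setting (a)]
We have $\Omega(\beta)\ge\rho\|\beta\|^2/2$, so comparison with zero gives $\|\widehat\beta_A\|^2\le2\log2/\rho$. Let $\beta'=\widehat\beta_{A\cup D}$. Since the loss is nonnegative, $Q_A(\widehat\beta_A)\ge Q_{A\cup D}(\beta')$. By strong convexity,
\[
 \frac\rho2\|\widehat\beta_A-\beta'\|^2\le Q_A(\beta')-Q_A(\widehat\beta_A)\le\frac1n\sum_{i\in D}\ell_{Y_i}(x_i^\top\beta').
\]
The patients in $D$ are independent of $\beta'$, so the right side has expectation at most $C|D|/n$. The clipped losses are $1$-Lipschitz in the score and $\|\E xx^\top\|\le\tau^2$. Both bounds in \eqref{eq:first} follow.
\end{proof}

\subsection{Localization and curvature}

In setting (c), scores are unchanged by invertible linear maps of the predictors. We therefore take $x=(1,U,W^\top)^\top$, where $U\sim N(0,1)$ carries the signal and $W\sim N_{p-1}(0,I)$ is independent of $(U,Y)$. The sub-Gaussian condition of setting (b) then holds in both settings.

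Let $\mathbf X_A$ have rows $x_i^\top$, $i\notin A$. For constants $M_0\ge1$ and $c_2>0$, let $\mathcal G_A$ be the event that $Q_A$ has a unique minimizer and
\[
 \|\mathbf X_A\|\le M_0\sqrt n,\qquad\|\widehat\beta_A\|\le M_0,\qquad\nabla^2Q_A(\beta)\succeq c_2I\quad(\|\beta\|\le4M_0).
\]
This event depends only on the patients outside $A$.

\begin{lemma}\label{S:good}
In settings (b) and (c), the constants $M_0,c_2,\epsilon_0$ can be chosen so that $\Prob(\mathcal G_A^c)\le Ce^{-cn}$ whenever $|A|\le2\epsilon_0n$.
\end{lemma}

\begin{proof}
For setting (c) we use Theorem~S1 and Lemma~S4 of \citet{park2026}. They concern a Gaussian logistic sample of size $n'$ with parameters in a compact subset of the existence region, and they give the following with probability at least $1-Ce^{-cn'}$. The maximum likelihood estimator exists, is unique, and has bounded norm in the coordinates above. The design has norm $O(\sqrt{n'})$. On any ball of fixed radius, the Hessian of the average loss is bounded below by a positive constant. We apply this with $n'=n-|A|$, choosing $\epsilon_0$ so small that $(p/n',\theta,\gamma)$ stays in a compact subset of the region.

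In setting (b), $\E\exp(\|\mathbf X_Av\|^2/\tau^2)\le2^n$ for every unit vector $v$. Markov's inequality on a $1/2$-net gives $\|\mathbf X_A\|\le C\sqrt n$. By Hoeffding's inequality, each response class has at least $\pi_0n/4$ retained patients. Both statements fail with exponentially small probability. When they hold and $\beta=(\beta_0,\beta_s^\top)^\top$,
\[
 Q_A(\beta)\ge\pi_0|\beta_0|/4-C\|\beta_s\|+\rho\|\beta_s\|^2/2.
\]
As $Q_A$ is strictly convex and $Q_A(0)\le\log2$, it has a unique minimizer of bounded norm. This fixes $M_0$.

If $\|\beta\|\le4M_0$, at least $n/4$ retained patients have $|x_i^\top\beta|\le8M_0^2$. Let $c_3=\min\{s'(8M_0^2),\rho/(2M_0^2)\}$. For $v=(v_0,v_s^\top)^\top$,
\[
 v^\top\nabla^2Q_A(\beta)v\ge c_3\big(v_0^2/8-M_0^2\|v_s\|^2\big)+\rho\|v_s\|^2\ge c_3v_0^2/8+\rho\|v_s\|^2/2.\qedhere
\]
\end{proof}

\subsection{Mixed differences}

\begin{proof}[Proof of Theorem~\ref{thm:logistic} in settings (b) and (c)]
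Each step involves at most four omitted sets. Its deterministic inequalities are stated on the intersection of their events from Lemma~\ref{S:good}.

\Step{1}{First differences}
The gradient of $Q_{A\cup D}$ at $\widehat\beta_A$ is $-n^{-1}\sum_{i\in D}x_i\{s(x_i^\top\widehat\beta_A)-Y_i\}$, which has norm at most $M_0(|D|/n)^{1/2}$. The curvature bound gives
\begin{equation}\label{S:firstdiff}
 \|\widehat\beta_{A\cup D}-\widehat\beta_A\|\le C(|D|/n)^{1/2}.
\end{equation}

\Step{2}{A deterministic bound for mixed differences}
Let $S_{00}$ be any one of the sets $A$, $A\cup D$, $A\cup D'$, $A\cup D\cup D'$. Obtain the other three, $S_{10},S_{01},S_{11}$, by taking its symmetric difference with $D$, $D'$ and $D\cup D'$. Denote the corresponding criteria and fits by $Q_{kl}$ and $\beta_{kl}$, and put
\[
 a=\beta_{10}-\beta_{00},\qquad b=\beta_{01}-\beta_{00},\qquad e=\beta_{11}-\beta_{00}-a-b.
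\]
By the three other score equations, $\nabla Q_{11}(\beta_{00}+a+b)$ equals
\[
 \nabla Q_{11}(\beta_{00}+a+b)-\nabla Q_{10}(\beta_{00}+a)-\nabla Q_{01}(\beta_{00}+b)+\nabla Q_{00}(\beta_{00})=\frac1n\sum_{i\notin A}x_ir_i,
\]
where the penalty terms have cancelled. Let $I$ be the complement of $A\cup D\cup D'$. For $i\in I$, \eqref{S:mixed} gives $|r_i|\le|x_i^\top a||x_i^\top b|$. A patient in $D$ appears in two of the four terms, with opposite signs and at points differing by $b$, so $|r_i|\le|x_i^\top b|$. Likewise $|r_i|\le|x_i^\top a|$ on $D'$. Since $\|\beta_{00}+a+b\|\le3M_0$, the design and curvature bounds yield
\begin{equation}\label{S:parallelogram}
 n\|e\|^2\le C\Big\{\sum_{i\in I}(x_i^\top a)^2(x_i^\top b)^2+\sum_{i\in D}(x_i^\top b)^2+\sum_{i\in D'}(x_i^\top a)^2\Big\}.
\end{equation}

\Step{3}{Insertion of one patient}
This step uses the standard insertion expansion \citep{elkaroui2018}. Fix $j\notin A$ and write $A'=A\cup\{j\}$. Define
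\[
 H=\nabla^2Q_{A'}(\widehat\beta_{A'}),\qquad b=\widehat\beta_A-\widehat\beta_{A'},\qquad
 \zeta_i=x_i^\top H^{-1}x_j/n,\qquad\Xi^2=\sum_{i\notin A'}\zeta_i^4.
\]
Let $q=s(x_j^\top\widehat\beta_A)-Y_j$ and $b_0=-qH^{-1}x_j/n$. Then $|q|\le1$, $\|b_0\|\le C/\sqrt n$, and $\nabla Q_{A'}(\widehat\beta_{A'}+b)=Hb_0$. Taylor's formula gives
\[
 \|\nabla Q_{A'}(\widehat\beta_{A'}+b_0)-Hb_0\|\le M_0\Xi/\sqrt n.
\]
By curvature and $\|x_i\|\le M_0\sqrt n$,
\begin{equation}\label{S:insertion}
 \|b-b_0\|\le C\Xi/\sqrt n,\qquad |x_i^\top b|\le\bar\zeta_i:=|\zeta_i|+C\Xi\quad(i\notin A').
\end{equation}
Now condition on the patients outside $A'$, and suppose only that $\mathcal G_{A'}$ holds. Each $\zeta_i$ is a linear form in $x_j$ with coefficient norm at most $C/\sqrt n$. Minkowski's inequality bounds the conditional $L^2$ norm of $\Xi^2$ by $C/n$. Hence $\Xi$ and every $\bar\zeta_i$ have conditional $L^4$ norm at most $C/\sqrt n$.

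\Step{4}{Changes in the score of a retained patient}
Let $j\notin A\cup D$. Put $a_D=\widehat\beta_{A\cup D}-\widehat\beta_A$ and $a=\widehat\beta_{A'\cup D}-\widehat\beta_{A'}$, and note that $a$ does not depend on $Z_j$. Apply \eqref{S:parallelogram} with $D'=\{j\}$ and $S_{00}=A'$, for which $e=a_D-a$. With \eqref{S:insertion}, we obtain
\[
 (x_j^\top a_D)^2\le2(x_j^\top a)^2+2M_0^2n\|e\|^2\le C(x_j^\top a)^2+C\sum_{i\notin A'}\omega_i\bar\zeta_i^2,
 \qquad\omega_i=(x_i^\top a)^2+\ind\{i\in D\}.
\]
The weights $\omega_i$ do not depend on $Z_j$. On $\mathcal G_{A'}\cap\mathcal G_{A'\cup D}$, which also does not depend on $Z_j$, they sum to at most $C|D|$ by \eqref{S:firstdiff}. On this event, Step~3 shows that the right side has conditional $L^2$ norm at most $C|D|/n$. Off this event we use $|x_j^\top a_D|\le C\sqrt n$, which holds on $\mathcal G_A\cap\mathcal G_{A\cup D}$, together with Lemma~\ref{S:good}. We conclude that
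\begin{equation}\label{S:fourth}
 \E\big[(x_j^\top a_D)^4\ind\{\mathcal G_A\cap\mathcal G_{A\cup D}\}\big]\le C(|D|/n)^2.
\end{equation}

\Step{5}{The losses}
Apply \eqref{S:parallelogram} with $S_{00}=A$, and let $\mathcal G$ be the intersection of the four events. By \eqref{S:fourth} and the Cauchy--Schwarz inequality, each of the three sums has expectation at most $C|D||D'|/n$ on $\mathcal G$. Thus
\begin{equation}\label{S:seconddiff}
 \E\big(\|e\|^2\ind\{\mathcal G\}\big)\le C|D||D'|/n^2.
\end{equation}
For a new patient, \eqref{S:mixed} bounds the mixed difference of the unclipped losses by $|x^\top e|+|x^\top a||x^\top b|$. By \eqref{S:firstdiff}, \eqref{S:seconddiff} and the sub-Gaussian condition, its $L^2$ norm on $\mathcal G$ is at most $C(|D||D'|)^{1/2}/n$. The bounds in \eqref{eq:first} follow on $\mathcal G$ from \eqref{S:firstdiff} and $\|\widehat\beta_A\|\le M_0$.

On $\mathcal G$, clipping changes these norms by exponentially small amounts. Off $\mathcal G$, the clipped losses are at most $n+1$, so that event contributes $Cn^2e^{-cn}$ to the squared norms. Both effects are negligible, because the right sides of \eqref{eq:first} and \eqref{eq:second} are at least $1/n$ unless the left sides vanish.
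\end{proof}

\subsection{The AUC}

\begin{proof}[Proof of Theorem~\ref{thm:auc}]
Write $\beta=(\beta_0,\beta_1,w^\top)^\top$ in the coordinates $(1,U,W^\top)^\top$.

\Step{1}{The fitted score has a Gaussian component}
Fix $(\beta_0,\beta_1)$ with norm at most $M_0$, and let $q_i=s(\beta_0+\beta_1U_i)-Y_i$. On $\mathcal G_A$, at least $n/4$ retained patients have $|\beta_0+\beta_1U_i|\le2M_0^2$, so $\sum_{i\notin A}q_i^2\ge cn$. The ratio $\|\sum_{i\notin A}q_iW_i\|^2/\sum_{i\notin A}q_i^2$ has the $\chi^2_{p-1}$ distribution, and $p\ge cn$. Hence $\|\nabla_wQ_A(\beta_0,\beta_1,0)\|\ge c$ except with exponentially small probability. The gradient is $M_0^2$-Lipschitz on $\mathcal G_A$, so a finite net makes this bound uniform in $(\beta_0,\beta_1)$. As the gradient vanishes at the fit, $\|\widehat w_A\|\ge c_4$ for some $c_4>0$. We add this inequality to $\mathcal G_A$.

By \eqref{S:firstdiff}, we may reduce $\epsilon_0$ so that the four fits in Step~5 above, and the point $\beta_{00}+a+b$, lie within $c_4/2$ of $\widehat\beta_A$.

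\Step{2}{Smoothness of the projected loss}
For $y\in\{0,1\}$, the function
\[
 G_y(\beta,v)=\Prob(Y=y,\ x^\top\beta\le v)=\E\big[\ind\{Y=y\}\,\Phi\{(v-\beta_0-\beta_1U)/\|w\|\}\big]
\]
has bounded first and second derivatives on $\|w\|\ge c_4/2$; here $\Phi$ is the standard normal distribution function. The projected loss $\bar L_A(z)=\int L_A(z,z')\,dP(z')$ equals $G_1(\widehat\beta_A,x^\top\widehat\beta_A)$ when $y=0$, and $\Prob(Y=0)-G_0(\widehat\beta_A,x^\top\widehat\beta_A)$ when $y=1$. Write $|v|_x=\|v\|+|x^\top v|$. On $\mathcal G$, the first differences of $\bar L$ are at most $C|a|_x$, and the mixed differences are at most $C(|e|_x+|a|_x|b|_x)$. By \eqref{S:firstdiff} and \eqref{S:seconddiff}, $\bar L$ satisfies \eqref{eq:first} and \eqref{eq:second} with $\alpha=1$.

\Step{3}{Stability of the risk}
Now $R_A=P\bar L_A=\mathcal R(\widehat\beta_A)$, where $\mathcal R$ has bounded gradient and Hessian on $\|w\|\ge c_4/2$. With the notation of \eqref{S:insertion}, on $\mathcal G_A\cap\mathcal G_{A'}$,
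\[
 |R_A-R_{A'}|\le|\nabla\mathcal R(\widehat\beta_{A'})^\top H^{-1}x_j|/n+C\Xi/\sqrt n+C\|b\|^2.
\]
Each term has $L^2$ norm at most $C/n$. Summing over single deletions gives $\|R_A-R_\emptyset\|_2\le C|A|/n$. Since $k_J=\lceil\sqrt n\rceil$, the last term of \eqref{S:decomposition} has norm $O(n^{-1/2})$.

\Step{4}{The remaining terms}
The decomposition \eqref{S:decomposition} holds for pair losses, with $P$ integrating over two new patients. For a symmetric kernel $g$ with $|g|\le2$ and projection $\bar g$, the variance formula for U-statistics \citep{hoeffding1948} replaces \eqref{S:holdout} by
\[
 \|(P_T-P)g\|_2\le2\|\bar g\|_2/\sqrt{|T|}+4/|T|.
\]
The inequalities $k_j\ge\tilde k_j$, $|D_j|\le\tilde k_{j-1}$ and $|E_j|\ge\tilde k_{j-2}/2$ remain true for the modified sizes. By Step~2 and the proof of Theorem~\ref{thm:upper}, the contributions of the projections sum to $O(n^{-1/2})$. Levels with $D_j=\emptyset$ contribute nothing. Over the other levels, $|E_j|\ge k_j$ and $\sum_j1/k_j\le3/\sqrt n$. Hence $\|\widehat R-R_\emptyset\|_2=O(n^{-1/2})$.

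With $\pi=\Prob(Y=1)$, the realized AUC equals $1-R_\emptyset/\{2\pi(1-\pi)\}$. The theorem follows because $\pi$ is bounded away from $0$ and $1$ and $\bar Y-\pi=O_P(n^{-1/2})$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem[{arXiv:2612.22189}(2026)]{stab2026}
A stability theory of cross-validation: Bias and variance in high dimensions. Preprint, arXiv:2612.22189, 2026.

\bibitem[{arXiv:2612.41595}(2027)]{var2027}
The variance of cross-validation in the proportional regime: Exact laws and critical learners. Preprint, arXiv:2612.41595, 2027.

\bibitem[Auddy et~al.(2023)]{auddy2023}
A.~Auddy, H.~Zou, K.~Rahnama Rad, and A.~Maleki. Approximate leave-one-out cross validation for regression with $\ell_1$ regularizers. arXiv:2310.17629, 2023.

\bibitem[Austern and Zhou(2020)]{austern2020}
M.~Austern and W.~Zhou. Asymptotics of cross-validation. arXiv:2001.11111, 2020.

\bibitem[Bayle et~al.(2020)]{bayle2020}
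P.~Bayle, A.~Bayle, L.~Janson, and L.~Mackey. Cross-validation confidence intervals for test error. \emph{Advances in Neural Information Processing Systems}, 33, 2020.

\bibitem[Bellec(2025)]{bellec2025}
P.~C. Bellec. Simultaneous analysis of approximate leave-one-out cross-validation and mean-field inference. arXiv:2501.02624, 2025.

\bibitem[Bousquet and Elisseeff(2002)]{bousquet2002}
O.~Bousquet and A.~Elisseeff. Stability and generalization. \emph{Journal of Machine Learning Research}, 2:499--526, 2002.

\bibitem[Burman(1989)]{burman1989}
P.~Burman. A comparative study of ordinary cross-validation, $v$-fold cross-validation and the repeated learning-testing methods. \emph{Biometrika}, 76:503--514, 1989.

\bibitem[Cand\`es and Sur(2020)]{candes2020}
E.~J. Cand\`es and P.~Sur. The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression. \emph{Annals of Statistics}, 48:27--42, 2020.

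\bibitem[Creutzig et~al.(2009)]{creutzig2009}
J.~Creutzig, S.~Dereich, T.~M\"uller-Gronbach, and K.~Ritter. Infinite-dimensional quadrature and approximation of distributions. \emph{Foundations of Computational Mathematics}, 9:391--429, 2009.

\bibitem[Efron(1983)]{efron1983}
B.~Efron. Estimating the error rate of a prediction rule: Improvement on cross-validation. \emph{Journal of the American Statistical Association}, 78:316--331, 1983.

\bibitem[Efron and Tibshirani(1997)]{efron1997}
B.~Efron and R.~Tibshirani. Improvements on cross-validation: The .632+ bootstrap method. \emph{Journal of the American Statistical Association}, 92:548--560, 1997.

\bibitem[El~Karoui(2018)]{elkaroui2018}
N.~El~Karoui. On the impact of predictor geometry on the performance on high-dimensional ridge-regularized generalized robust regression estimators. \emph{Probability Theory and Related Fields}, 170:95--175, 2018.

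\bibitem[Giles(2008)]{giles2008}
M.~B. Giles. Multilevel Monte Carlo path simulation. \emph{Operations Research}, 56:607--617, 2008.

\bibitem[Haji-Ali et~al.(2016)]{hajiali2016}
A.-L. Haji-Ali, F.~Nobile, and R.~Tempone. Multi-index Monte Carlo: When sparsity meets sampling. \emph{Numerische Mathematik}, 132:767--806, 2016.

\bibitem[Harrell et~al.(1996)]{harrell1996}
F.~E. Harrell, K.~L. Lee, and D.~B. Mark. Multivariable prognostic models: Issues in developing models, evaluating assumptions and adequacy, and measuring and reducing errors. \emph{Statistics in Medicine}, 15:361--387, 1996.

\bibitem[Heinrich(1998)]{heinrich1998}
S.~Heinrich. Monte Carlo complexity of global solution of integral equations. \emph{Journal of Complexity}, 14:151--175, 1998.

\bibitem[Hoeffding(1948)]{hoeffding1948}
W.~Hoeffding. A class of statistics with asymptotically normal distribution. \emph{Annals of Mathematical Statistics}, 19:293--325, 1948.

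\bibitem[Joulani et~al.(2015)]{joulani2015}
P.~Joulani, A.~Gy\"orgy, and C.~Szepesv\'ari. Fast cross-validation for incremental learning. \emph{International Joint Conference on Artificial Intelligence}, 2015.

\bibitem[Kale et~al.(2011)]{kale2011}
S.~Kale, R.~Kumar, and S.~Vassilvitskii. Cross-validation and mean-square stability. \emph{Innovations in Computer Science}, 2011.

\bibitem[Luo and Barber(2024)]{luo2024}
Y.~Luo and R.~F. Barber. The limits of assumption-free tests for algorithm performance. arXiv:2402.07388, 2024.

\bibitem[Nachum et~al.(2026)]{nachum2026}
I.~Nachum, R.~Urbanke, and T.~Weinberger. Minimax limits of $k$-fold cross-validation via majority. arXiv:2605.25859, 2026.

\bibitem[Nobel et~al.(2024)]{nobel2024}
P.~Nobel, D.~LeJeune, and E.~J. Cand\`es. RandALO: Out-of-sample risk estimation in no time flat. arXiv:2409.09781, 2024.

\bibitem[Park and Lee(2026)]{park2026}
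S.~Park and E.~R. Lee. Single-fit inference for the realized prediction error of a logistic model with many predictors. arXiv:2611.25395, 2026.

\bibitem[Perchet et~al.(2016)]{perchet2016}
V.~Perchet, P.~Rigollet, S.~Chassang, and E.~Snowberg. Batched bandit problems. \emph{Annals of Statistics}, 44:660--681, 2016.

\bibitem[Rahnama Rad and Maleki(2020)]{rad2020}
K.~Rahnama Rad and A.~Maleki. A scalable estimate of the out-of-sample prediction error via approximate leave-one-out cross-validation. \emph{Journal of the Royal Statistical Society, Series B}, 82:965--996, 2020.

\bibitem[Rahnama Rad et~al.(2020)]{rad2020error}
K.~Rahnama Rad, W.~Zhou, and A.~Maleki. Error bounds in estimating the out-of-sample prediction error using leave-one-out cross validation in high-dimensions. arXiv:2003.01770, 2020.

\bibitem[Rogers and Wagner(1978)]{rogers1978}
W.~H. Rogers and T.~J. Wagner. A finite sample distribution-free performance bound for local discrimination rules. \emph{Annals of Statistics}, 6:506--514, 1978.

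\bibitem[Zou et~al.(2024)]{zou2024}
H.~Zou, A.~Auddy, K.~Rahnama Rad, and A.~Maleki. Theoretical analysis of leave-one-out cross validation for non-differentiable penalties under high-dimensional settings. arXiv:2402.08543, 2024.

\end{thebibliography}
\end{document}
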